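\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{system}{System}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Asymptotic stability of the adaptive filter\\ when no parameter value is true}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the filter of a mixing Markov chain whose unknown parameter has been added to the state. We ask whether it forgets its initial condition when the data do not come from the model. Our observations are an arbitrary bounded signal, not necessarily Markov or stationary, plus independent Gaussian noise of any positive variance. The posterior of the parameter then need not converge. We show that the noise nevertheless forces it to concentrate, and that two filters with comparable priors give estimates and predictions whose mean square difference is at most $n^{-1/2+o(1)}$. The only assumption on the kernels is a common mixing constant, so the parameter may be the kernel itself, on any Polish space. The exponent is optimal. For compact, continuous and identifiable families, the whole filter is stable in total variation.
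\end{abstract}

\bigskip
{\bf Key words:} nonlinear filtering, asymptotic stability, misspecified models, merging of opinions.

\bigskip
{\bf AMS subject classifications:} 60G35, 93E11, 62F15.

\section{Introduction}

A filter whose transition kernel is mixing forgets its initial distribution exponentially fast, and it does so along every sequence of observations (\cite{AZ}, \cite{LO}). The second half of this statement matters in practice. Data never come exactly from the model, and yet two users who start the same filter differently soon report the same estimate.

When the kernel depends on an unknown parameter $\theta$, one usually appends $\theta$ to the state and gives it a prior. The enlarged chain has one ergodic component for each $\theta$, so mixing is lost. Papavasiliou \cite{P} approached the stability of this {\it adaptive filter} through statistics. If the data are generated by some value $\alpha$, the posterior concentrates at $\alpha$, and continuity in the parameter brings the adaptive filter close to the filter that knows $\alpha$. Posterior consistency has since been proved for much more general partially observed chains \cite{DOR}. This approach explains forgetting by the existence of a true value, to which all priors lead. Here we ask whether the adaptive filter forgets when there is no true value.

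There are reasons for doubt. Berk \cite{Berk} showed that in an incorrect model the posterior approaches a set of best fitting parameters, but may oscillate within that set forever (see also \cite{BM}). Convergence to such a set is known for stationary dependent data as well (\cite{Shalizi}, and \cite{DM} for maximum likelihood). It does not say whether two priors distribute their mass over the set in the same way, and for non-stationary data there may be no such set. The stability theorems of \cite{DFMP} and \cite{GLM} allow misspecified observations, but they use a local Doeblin condition, which a static component violates. The merging theorem of Blackwell and Dubins \cite{BD} concerns data that are typical for one of the two Bayesians. Catalano and Lavenant \cite{CL} study merging without a model for the data, for priors built from completely random measures. We know of no corresponding result for general priors on hidden Markov models.

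We show that the answer is positive as soon as the observations contain some independent noise. Let $\Psi_n^u(\mu)$ be the adaptive filter with prior $u$ and initial distribution $\mu$, and let $h$ be the observation function of the model. For any family of kernels with a common mixing constant, any two comparable priors, and any bounded signal observed in Gaussian noise, we prove that
\begin{equation}
\label{intro}
\E\,|\Psi_n^u(\mu)(h)-\Psi_n^{u'}(\mu')(h)|^2\le n^{-1/2+o(1)}.
\end{equation}
The predictive laws of the next $n^{1/2-\eta}$ observations also merge in total variation, for every $\eta>0$. No compactness, smoothness or identifiability is needed, and the prior need not charge any particular region. The exponent does not depend on the mixing constant, the noise level or the dimension of the parameter, which may be infinite. It is attained already with two states and two parameter values.

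The proof has two parts. One shows that noise breaks ties between parameters. For finitely many equally wrong models and independent data, this is the overconfidence of Bayesian model selection described in \cite{YZ}. We use Gaussian integration by parts, as in Stein's risk estimate for mixtures (\cite{Stein}, \cite{LB}) and in the spirit of work on random external fields (\cite{AW}, \cite{Ch}). It shows that two parameters drawn from the posterior react in almost the same way to small changes of the data.

The other part deduces that these two parameters describe almost the same process. The difficulty is that the data may be atypical for both. A filter remembers about $\log n$ observations at the precision we need, and a change of measure on that many observations costs a power of $n$. We avoid this cost by showing that a mixing model is determined, with almost no loss of precision, by its law on $o(\log n)$ observations. This is a quantitative analogue, for general state spaces, of the fact that a function of a finite Markov chain is determined by one finite-dimensional distribution \cite{BK}.

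The paper is organized as follows. In section 2, we describe the model and the data. In section 3, we prove that the likelihood of long words is uniformly continuous with respect to the law of short ones. In section 4, we show that the posterior concentrates. Section 5 contains the stability theorems, followed by examples which show that the exponent is optimal, that almost sure stability fails, and that neither the noise nor the common mixing constant can be dropped.

\section{Definitions and Assumptions}

Let $E$ and $\Theta$ be Polish spaces, and fix $R\ge1$. We write $\gamma$ for the standard Gaussian measure in any dimension. The total variation norm is the $L^1$ norm of the density. The filter is computed from the following system.

\begin{system}[the model]
\label{model}
The pair $(X_0,\theta)$ has law $\mu\otimes u$. Given $\theta$, the process $\{X_n\}$ is a Markov chain on $E$ with kernel $K_\theta$, which is jointly measurable in $\theta$ and the starting point. There are a constant $0<\epsilon<1$ and finite measures $\lambda_\theta$ such that
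\begin{equation}
\label{mixing}
\epsilon\lambda_\theta\le K_\theta(x,\cdot)\le\epsilon^{-1}\lambda_\theta
\qquad\text{for all }x\in E,\ \theta\in\Theta.
\end{equation}
One observes $h(X_n)$ in independent standard Gaussian noise, where $h:E\to[-R,R]^p$ is measurable.
\end{system}

The observations that the filter actually receives come from a different system.

\begin{system}[the data]
\label{data}
We have $Y_n=S_n+\tau V_n$, where $\tau>0$, the $V_n$ are i.i.d.\ with law $\gamma$, and $\{S_n\}$ is any $[-R,R]^p$-valued process independent of $\{V_n\}$.
\end{system}

The symbols $\PP$ and $\E$ refer to System \ref{data}. All our estimates are uniform in $S$, so we condition on it and treat it as deterministic.

We denote by $\Psi^u_n(\mu)$ the conditional law of $X_n$ given the first $n$ observations in System \ref{model}, evaluated at $Y=(Y_1,\dots,Y_n)$. Similarly, $\Pi^u_{n,j}(\mu)$ is the conditional law of the next $j$ observations. A superscript $\theta$ stands for $u=\delta_\theta$.

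The invariant law $\mu_\theta$ of $K_\theta$ obeys the same bounds as $K_\theta(x,\cdot)$ in (\ref{mixing}). After replacing $\epsilon$ by $\epsilon^2$, we may therefore assume that $\lambda_\theta=\mu_\theta$. We put $\rho=1-\epsilon^2$. Unless stated otherwise, constants $C$ depend only on $\epsilon,R,p,\tau$. We write $x\preceq y$ if $x\le n^{o(1)}y$, where the $o(1)$ is deterministic and depends only on the same quantities. Throughout, $n$ is large.

A {\it word} $w$ is a finite sequence of letters from $\R^p\cup\{*\}$, where $*$ denotes a missing observation and $|*|=0$. We write $|w|$ for its length, $\|w\|^2=\sum|w_i|^2$ and $\|w\|_1=\sum|w_i|$. Set
\[
G_y=e^{\langle y,h\rangle-|h|^2/2},\quad G_*=1,\quad
A^\theta_w=K_\theta G_{w_1}\cdots K_\theta G_{w_{|w|}},\quad
q_\theta(w)=\mu_\theta A^\theta_w1,
\]
where $G_y$ acts by multiplication. Thus $q_\theta$ is the density of the stationary observation process with respect to $\gamma$, and integrating a letter against $\gamma$ replaces it by $*$. From the boundedness of $h$ and (\ref{mixing}),
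\begin{gather}
\label{crude}
|\log G_y|\le C(1+|y|),\qquad|\log q_\theta(w)|\le C(|w|+\|w\|_1),\\
\label{quasi}
\epsilon q_\theta(w)\le A^\theta_w1\le\epsilon^{-1}q_\theta(w),\qquad
q_\theta(ww')\ge\epsilon q_\theta(w)q_\theta(w').
\end{gather}
A mixing kernel has a range of finite diameter in the Hilbert projective metric and contracts that metric by a factor at most $\rho$ (\cite{AZ}, \cite{LO}). Hence, for probability measures $\xi,\xi'$ and positive bounded functions $f,f'$,
\begin{equation}
\label{cross}
\left|\log\frac{(\xi A^\theta_wf)(\xi'A^\theta_wf')}{(\xi A^\theta_wf')(\xi'A^\theta_wf)}\right|\le C\rho^{|w|},\qquad|w|\ge1.
\end{equation}

We work on a short scale $J$ and a long scale $L$. With $\ell=\log n$, let
\[
s=\lceil(\log\ell)^{1/2}\rceil,\qquad m=\lceil\ell(\log\ell)^{-3/4}\rceil,\qquad J=sm.
\]
Then $s\to\infty$, $J=o(\ell)$, and $m^{-m}$ decays faster than any power of $n$. Let $L=\lceil C\ell\rceil$, with $C\ge2$ so large that $\rho^L\le n^{-3}$. Choose a constant $B\ge1$ such that $L$ observations of any $[-R,R]^p$-valued signal, in independent Gaussian noise of variance $1$ or $\tau^2$, have squared norm at most $BL$ except with probability $n^{-4}$. Let $\Omega_n$ be the event that any $L$ consecutive letters of $Y$ have squared norm at most $BL$. Then $\PP(\Omega_n^c)\le n^{-3}$.

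We compare two parameters by means of
\[
D_j(\theta,\theta')=\int_{\R^{pj}}|q_\theta-q_{\theta'}|\,d\gamma,\qquad
\Delta_n(\theta,\theta')=1\wedge\sup_{w\in\mathcal W_n}\left|\log\frac{q_\theta(w)}{q_{\theta'}(w)}\right|,
\]
where $\mathcal W_n=\{w:|w|\le6L,\ \|w\|^2\le8BL\}$. The second distance also takes account of words that are unlikely under both parameters.

Finally, the likelihood of a word $v$ in the context of two words $a,b$ is
\begin{equation}
\label{context}
r^{a,b}_\theta(v)=\frac{q_\theta(avb)}{q_\theta(a)q_\theta(b)}=\xi_\theta A^\theta_v\phi_\theta,
\qquad\xi_\theta=\frac{\mu_\theta A^\theta_a}{q_\theta(a)},\quad\phi_\theta=\frac{A^\theta_b1}{q_\theta(b)}.
\end{equation}
Here $\xi_\theta$ is a probability measure, $\epsilon\le\phi_\theta\le\epsilon^{-1}$ and $\mu_\theta(\phi_\theta)=1$. Let $\bar a$ consist of the last $L$ letters of $a$, and $\bar b$ of the first $L$ letters of $b$ (all of them, if there are fewer). We call $(a,b)$ {\it good} if $\|\bar a\|^2,\|\bar b\|^2\le2BL$. Two applications of (\ref{cross}) show that replacing $(a,b)$ by $(\bar a,\bar b)$ changes $\log r_\theta^{a,b}(v)$ by at most $Cn^{-3}$. Consequently,
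\begin{equation}
\label{local}
|\log r^{a,b}_\theta(v)-\log r^{a,b}_{\theta'}(v)|\le3\Delta_n+Cn^{-3}
\end{equation}
whenever $(a,b)$ is good, $|v|\le4L$, $\|v\|^2\le4BL$ and $\Delta_n<1$.

\section{Uniform continuity of the likelihood}

In this section, we show that $D_J$ controls $\Delta_n$ up to a factor $n^{o(1)}$. We first pass from integral bounds to pointwise bounds. For this we use the Hermite expansion of a Gaussian mixture, a standard tool (see, for example, \cite{WY}).

\begin{lemma}
\label{hermite}
Let $F(y)=\int e^{\langle y,x\rangle}\varsigma(dx)$, where $\varsigma$ is a signed measure on $[-R,R]^d$ of total variation at most $e^{C_0d}$. Let $\tilde\gamma$ be Gaussian, with mean in $[-R,R]^d$ and covariance $I$ or $\tau^2I$. For $0<\kappa<1$ and any multi-index $\beta$,
\[
|\partial^\beta F(y)|\le e^{Cd+\kappa|y|^2}\|F\|_{L^1(\tilde\gamma)}^{1-\kappa},\qquad y\in\R^d,
\]
where $C$ depends also on $\kappa$, $|\beta|$ and $C_0$, but not on $d$.
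\end{lemma}

\begin{proof}
Since $\|F\|_{L^1(\tilde\gamma)}\le e^{Cd}$, it is enough to treat small $\kappa$. An affine change of variables, which alters only the constants, reduces the problem to $\tilde\gamma=\gamma$.

Put $\varsigma'=e^{|x|^2/2}\varsigma$. In the orthonormal Hermite basis, $F=\sum c_\alpha H_\alpha$ with $c_\alpha=(\alpha!)^{-1/2}\int x^\alpha d\varsigma'$. For $z\ge1$,
\[
\Sigma(z):=\sum_\alpha z^{|\alpha|}c_\alpha^2=\iint e^{z\langle x,x'\rangle}\varsigma'(dx)\varsigma'(dx')\le e^{C_zd},
\]
and H\"older's inequality gives $\Sigma(z)\le\|F\|_2^{2(1-\kappa)}\Sigma(z^{1/\kappa})^\kappa$. The coefficient of $H_\alpha$ in $\partial^\beta F$ is $c_{\alpha+\beta}\sqrt{(\alpha+\beta)!/\alpha!}$, and $(\alpha+\beta)!/\alpha!\le\beta!\,2^{|\alpha+\beta|}$. Mehler's formula gives $\sum\kappa^{|\alpha|}H_\alpha(y)^2\le(1-\kappa^2)^{-d/2}e^{\kappa|y|^2}$. By the Cauchy--Schwarz inequality, with $z=2/\kappa$,
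\[
|\partial^\beta F(y)|\le e^{Cd+\kappa|y|^2/2}\|F\|_2^{1-\kappa}.
\]
For $\kappa\le1/8$, this implies $\|F\|_4\le e^{Cd}\|F\|_2^{1-\kappa}$. Since $\|F\|_2^3\le\|F\|_1\|F\|_4^2$, we get $\|F\|_2^{1+2\kappa}\le e^{Cd}\|F\|_1$. The claim follows on renaming $\kappa$.
\end{proof}

The factor $e^{Cd}$ is harmless on the scale $J$, but it is a power of $n$ on the scale $L$. To reach long words we need an approximate Cayley--Hamilton theorem for products of different operators. The proof adapts Arnoldi's orthogonalization. For the powers of one compact operator, this idea underlies the superlinear convergence of Krylov methods \cite{Moret}.

We say that a positive operator $T$ on a real Hilbert space {\it dominates} an operator $A$ if $\langle f,Af'\rangle^2\le\langle f,Tf\rangle\langle f',Tf'\rangle$ for all $f,f'$.

\begin{lemma}
\label{shorten}
Let $A_1,\dots,A_{k_0}$ be dominated by $T$, with $\tr T\le t$ and $t\ge1$. For vectors $\varphi,\psi$ and $0\le k\le k_0$, set
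\[
\sigma_k=\max_{i_1<\dots<i_k}|\langle\varphi,A_{i_k}\cdots A_{i_1}\psi\rangle|.
\]
Then $\sigma_k\le(6t)^kQ$, where $Q=\max_{i<m,\,i\le k_0}\sigma_i+m^{-m}\|\varphi\|\|\psi\|$.
\end{lemma}

\begin{proof}
We may assume that $\varphi,\psi$ are unit vectors and, by adding a summand on which all operators vanish, that the space is infinite-dimensional. The claim is clear for $k<m$. Let $k\ge m$, assume the claim for smaller indices, and relabel a maximizing subsequence as $A_1,\dots,A_k$.

Choose orthonormal vectors $e_0=\psi,e_1,\dots,e_k$ successively, so that $A_ie_{i-1}=\sum_{j\le i}g_{ji}e_j$. With $t_j=\langle e_j,Te_j\rangle$, we have $\sum t_j\le t$ and $|g_{ji}|\le\sqrt{t_jt_{i-1}}$. The vectors $v_i=g_{11}\cdots g_{ii}e_i$, $v_0=\psi$, satisfy
\[
v_i=A_iv_{i-1}-\sum_{j<i}c_{ji}v_j,\qquad
c_{ji}=g_{ji}\prod_{l=j+1}^{i-1}g_{ll},\qquad|c_{ji}|\le\prod_{l=j}^{i-1}t_l.
\]
Expanding the recursion expresses $v_i$ as $A_i\cdots A_1\psi$ plus a linear combination of shorter ordered products applied to $\psi$. Let $M_i$ be the sum of the absolute values of all the coefficients, a product of length $l$ being weighted by $(6t)^{l-i}$. Then $M_0=1$ and
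\[
M_i\le M_{i-1}+\sum_{j<i}(6t)^{j-i}|c_{ji}|M_j\le\Big(1+\frac{t_{i-1}}{5t}\Big)\max_{j<i}M_j.
\]
So $M_k\le e^{1/5}<3/2$, and the shorter products have total weight at most $1/2$. By the inequality of arithmetic and geometric means,
\[
\|v_k\|\le\prod_{i=1}^k\sqrt{t_it_{i-1}}\le(t/k)^k.
\]
The induction hypothesis now gives $\sigma_k\le(t/k)^k+\frac12(6t)^kQ\le(6t)^kQ$.
\end{proof}

This lemma still loses a constant for each factor. We apply it to blocks of $s$ letters. By the mixing condition the constant does not grow with $s$, and there are only $o(\ell)$ blocks.

\begin{lemma}
\label{rigid}
Uniformly in $\theta$ and $\theta'$, we have $\Delta_n\preceq D_J+n^{-4}$.
\end{lemma}

\begin{proof}
Put $\delta=D_J+n^{-4}$. Call $w\in\mathcal W_n$ short if $|w|\le J$. For a short word, Lemma \ref{hermite}, applied in the letters other than $*$, gives
\[
|q_\theta(w)-q_{\theta'}(w)|\le e^{C_\kappa J+8\kappa BL}n^{4\kappa}\delta.
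\]
Since $\kappa$ is arbitrary, the left side is $\preceq\delta$. Also $|w|+\|w\|_1\le J+\sqrt{8JBL}=o(\ell)$, so (\ref{crude}) gives $|q_{\theta'}(w)/q_\theta(w)-1|\preceq\delta$. If this relative error exceeds $1$ for some short word, then $1\preceq\delta$ and we are done. We therefore assume that $q_{\theta'}\le2q_\theta$ on short words.

Next we construct a dominating operator, omitting $\theta$ for the moment. On $L^2(\mu_\theta)$, the operator $K$ has Hilbert--Schmidt norm at most $\epsilon^{-1}$. Let $F_\beta$ be multiplication by $(2R)^{-|\beta|}h^\beta e^{-|h|^2/2}$, and put
\[
T_\theta=KK^*+K^*K+\sum_\beta F_\beta K^*KF_\beta.
\]
Since $\|F_\beta\|\le2^{-|\beta|}$, we have $\tr T_\theta\le C$. The expansion $G_y=\sum_\beta(2Ry)^\beta F_\beta/\beta!$ shows that
\[
\|KG_yf\|\le e^{C|y|}\langle f,T_\theta f\rangle^{1/2},
\]
and this also holds for $y=*$. For a word $v$ of length $s\ge3$, write $v'=v_2\cdots v_{s-2}$ and
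\[
A_v=K\cdot G_{v_1}(A_{v'}K)G_{v_{s-1}}\cdot KG_{v_s}.
\]
Let $z(v)=1+|v_1|+|v_{s-1}|+|v_s|$. By (\ref{mixing}), (\ref{crude}), (\ref{quasi}) and stationarity,
\[
\|A_{v'}K\|\le\epsilon^{-2}q(v')\le e^{Cz(v)}q(v).
\]
Now let $\mathbf A_v=A^\theta_v\oplus A^{\theta'}_v$ act on $L^2(\mu_\theta)\oplus L^2(\mu_{\theta'})$. For $v\in\mathcal W_n$ of length $s$, these bounds and $q_{\theta'}(v)\le2q_\theta(v)$ show that $T_\theta\oplus T_{\theta'}$ dominates $\mathbf A_v/\omega(v)$, where $\omega(v)=e^{Cz(v)}q_\theta(v)$ with $C$ large enough.

Split any $w\in\mathcal W_n$ as $w^k\cdots w^1w^0$, with $|w^0|<s$ and all other blocks of length $s$. Apply Lemma \ref{shorten} with
\[
A_i=\mathbf A_{w^i}/\omega(w^i),\qquad\varphi=(1,-1),\qquad\psi=\mathbf A_{w^0}(1,1).
\]
Fewer than $m$ blocks followed by $w^0$ form a short word. By (\ref{crude}), the product of their weights $\omega$ is at least $n^{-o(1)}$, and $\|\psi\|\preceq1$. Hence $Q\preceq\delta$ and
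\[
|q_\theta(w)-q_{\theta'}(w)|\preceq C^k\delta\prod_{i=1}^k\omega(w^i).
\]
Here $k\le6L/s=o(\ell)$ and $\sum_iz(w^i)\le k+\sqrt{3k}\,\|w\|=o(\ell)$. By (\ref{quasi}),
\[
\prod_{i=1}^kq_\theta(w^i)\le\epsilon^{-k}q_\theta(w)/q_\theta(w^0)\preceq q_\theta(w).
\]
Thus $|q_{\theta'}(w)/q_\theta(w)-1|\preceq\delta$. We conclude using $1\wedge|\log x|\le2|x-1|$.
\end{proof}

It follows that the parameter space is small for the distance $\Delta_n$, however large it may be as a set of kernels.

\begin{corollary}
\label{net}
There is a finite set $\Theta_n\subset\Theta$ with $\log|\Theta_n|\preceq1$, such that every $\theta\in\Theta$ satisfies $\Delta_n(\theta,\theta')\le n^{-3}$ for some $\theta'\in\Theta_n$.
\end{corollary}

\begin{proof}
By Lemma \ref{rigid}, it suffices to find an $n^{-4}$-net in $L^2(\gamma)$ for the functions $q_\theta$ on $\R^d$, $d=pJ$. Their Hermite coefficients satisfy $\sum_{|\alpha|=k}c_\alpha^2\le(dR^2)^k/k!$. Let $k_0=\lceil\ell/\sqrt{\log\log\ell}\rceil$. Since $k_0/d\ge(\log\ell)^{1/5}$ for large $n$, the sum over $k>k_0$ decays faster than any power of $n$. The remaining coefficients lie in a Euclidean ball of radius $e^{dR^2/2}\preceq1$ and dimension at most $2^{k_0+d}\preceq1$. The volume bound for covering numbers gives the claim.
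\end{proof}

The next section will only compare two parameters in a context supplied by the data, and only up to a multiplicative constant. The following lemma says that this is enough. Bounding the effect of the context separately for each parameter would cost too much, so we bound the difference of the two effects by a small multiple of $\Delta_n$ itself.

\begin{lemma}
\label{boundary}
Fix $0<\eta<1$, and let $M=1+s\lfloor\eta\ell/s\rfloor$ and $N=J+2M$. Uniformly in $\theta,\theta'$, in $c\in\R$ and in good contexts $(a,b)$,
\[
\Delta_n\preceq\mathcal E+n^{-3},\qquad\text{where }\ \mathcal E=\int_{\R^{pN}}|r^{a,b}_\theta-c\,r^{a,b}_{\theta'}|\,d\gamma.
\]
The $o(1)$ may depend on $\eta$.
\end{lemma}

\begin{proof}
Put $\delta=\Delta_n+n^{-3}$. Let $\xi,\xi'$ be probability measures and let $\|f\|_\infty,\|f'\|_\infty\preceq1$. Set $x_i=\xi K_\theta^if-\xi'K_{\theta'}^if'$ and $x_\infty=\mu_\theta(f)-\mu_{\theta'}(f')$. We claim that
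\begin{equation}
\label{claim}
\max_{i\in\{1,\dots,J,\infty\}}|x_i|\preceq\delta\quad\Longrightarrow\quad|x_M-x_\infty|\preceq\rho^M\delta.
\end{equation}
Let $\mathbf K$ be the direct sum of the operators $g\mapsto K_\theta g-\mu_\theta(g)$ and $g\mapsto K_{\theta'}g-\mu_{\theta'}(g)$. By (\ref{mixing}), its operator norm is at most $1-\epsilon\le\rho$ and its Hilbert--Schmidt norm is at most $C$. Hence $A=(\mathbf K/\rho)^s$ is dominated by $\rho^{-2}(\mathbf K\mathbf K^*+\mathbf K^*\mathbf K)$, which has bounded trace. Moreover, $x_{1+sk}-x_\infty=\rho^{sk}\langle\varphi,A^k\psi\rangle$, where
\[
\varphi=\Big(\frac{d(\xi K_\theta)}{d\mu_\theta},-\frac{d(\xi'K_{\theta'})}{d\mu_{\theta'}}\Big),\qquad
\psi=\big(f-\mu_\theta(f),f'-\mu_{\theta'}(f')\big).
\]
Lemma \ref{shorten} now gives (\ref{claim}), since $\|\varphi\|\|\psi\|$, $\rho^{-J}$ and $C^{M/s}$ are all $\preceq1$.

Take a word $w$ with $|w|=J$ and $\|w\|^2\le BL$, and define
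\[
e_w(i,j)=(r^{a,b}_\theta-r^{a,b}_{\theta'})(*^iw*^j).
\]
By (\ref{context}), the limit $i=\infty$ amounts to deleting $a$ and $*^i$, and likewise for $j$ and $b$. In particular, $e_w(\infty,\infty)=q_\theta(w)-q_{\theta'}(w)$. Both terms of $e_w(i,j)$ are $\preceq1$, by (\ref{crude}). Hence $|e_w(i,j)|\preceq\delta$ for $i,j\in\{1,\dots,L,\infty\}$: this is immediate if $\Delta_n=1$ and follows from (\ref{local}) otherwise.

Apply (\ref{claim}) to $e_w(\cdot,M)$, with $\xi=\xi_\theta$ and $f=A^\theta_wK_\theta^M\phi_\theta$. Then apply it to $e_w(\infty,\cdot)$, with $\xi=\mu_\theta A^\theta_w/q_\theta(w)$ and $f=q_\theta(w)\phi_\theta$. In both cases $\xi',f'$ are the same objects for $\theta'$. We obtain
\[
\zeta:=\sup_w|e_w(M,M)-e_w(\infty,\infty)|\preceq\rho^M\delta.
\]
The choice $w=*^J$ shows that the integrals of $r^{a,b}_\theta$ and $r^{a,b}_{\theta'}$ over $\R^{pN}$ differ by at most $\zeta$. So $|1-c|\int r^{a,b}_{\theta'}d\gamma\le\mathcal E+\zeta$, and therefore
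\[
\int_{\R^{pN}}|r^{a,b}_\theta-r^{a,b}_{\theta'}|\,d\gamma\le2\mathcal E+\zeta.
\]
Integrate out the first and last $M$ letters. The set $\{\|w\|^2>BL\}$ has probability at most $n^{-4}$ under either parameter, so $D_J\le2\mathcal E+2\zeta+2n^{-4}$. Lemma \ref{rigid} gives
\[
\Delta_n\preceq\mathcal E+\rho^M\Delta_n+n^{-3}.
\]
Since $\rho^M$ is bounded by a fixed negative power of $n$, the middle term can be absorbed into the left side.
\end{proof}

\section{Concentration of the Bayesian estimator}

Let $Z_n(d\theta)\propto q_\theta(Y)u(d\theta)$ be the posterior when each chain starts from its invariant law. We show that two independent draws from $Z_n$ are close to each other, without saying where they lie. Write $U=\log(q_\theta/q_{\theta'})$, regarded as a function on $\R^{pn}$.

\begin{lemma}
\label{stein}
Uniformly in $u$ and $S$,
\[
\E\iint|\nabla U(Y)|^2Z_n(d\theta)Z_n(d\theta')\preceq n^{1/2}.
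\]
\end{lemma}

\begin{proof}
The vector $\hat h_\theta=\nabla\log q_\theta$ is the conditional mean of $(h(X_1),\dots,h(X_n))$ under $\theta$, and $\nabla\hat h_\theta$ is the conditional covariance matrix. Applying (\ref{cross}) to point masses shows that, for $j<k$, the conditional mean of $h(X_k)$ given also $X_j=x$ varies with $x$ by at most $C\rho^{k-j}$. The covariances therefore decay at this rate, and
\begin{equation}
\label{hessian}
|\hat h_\theta|^2\le Cn,\qquad\|\nabla\hat h_\theta\|_{op}\le C.
\end{equation}

Let $\hat h=\int\hat h_\theta\,dZ_n$. Differentiating the posterior weights gives
\[
\dv\hat h=\int\dv\hat h_\theta\,dZ_n+\int|\hat h_\theta-\hat h|^2dZ_n.
\]
Gaussian integration by parts gives $\E\dv\hat h=\tau^{-2}\E\langle Y-S,\hat h\rangle$. Hence
\begin{equation}
\label{identity}
\frac12\,\E\iint|\nabla U|^2dZ_ndZ_n=\E\int\Xi_\theta\,dZ_n,\qquad
\Xi_\theta=\frac{\langle Y-S,\hat h_\theta\rangle}{\tau^2}-\dv\hat h_\theta.
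\end{equation}

For fixed $\theta$, we bound $\Xi_\theta$ by the finite-dimensional case of Ramer's change of variables \cite{Ramer}. Let $t=n^{-1/2}$. By (\ref{hessian}), the map $y\mapsto y-t\hat h_\theta(y)$ is a diffeomorphism for large $n$, so
\[
1=\E\Big[\exp\Big(\frac{t\langle Y-S,\hat h_\theta\rangle}{\tau^2}-\frac{t^2|\hat h_\theta|^2}{2\tau^2}\Big)\det(I-t\nabla\hat h_\theta)\Big].
\]
Since $1-x\ge e^{-x-x^2}$ for $|x|\le1/2$, we get $\E e^{t\Xi_\theta}\le e^{Ct^2n}=e^C$. Corollary \ref{net} and Jensen's inequality give
\[
\E\max_{\theta\in\Theta_n}\Xi_\theta\le n^{1/2}(C+\log|\Theta_n|)\preceq n^{1/2}.
\]

It remains to replace each $\theta$ by a point $\theta'\in\Theta_n$ with $\Delta_n(\theta,\theta')\le n^{-3}$. Let $e$ be a coordinate vector of $\R^{pn}$. On $\Omega_n$, (\ref{local}) shows that $g(x)=U(Y+xe)-U(Y)$ is bounded by $Cn^{-3}$ for $|x|\le1$. Also $|g'''|\le C$, as it is a difference of third cumulants of bounded variables. Taylor's formula at $x=\pm1/n$ gives $|g'(0)|+|g''(0)|\le C/n$. So, on $\Omega_n$,
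\[
|\Xi_\theta-\Xi_{\theta'}|\le\frac Cn\sum_{k\le n}(1+|V_k|).
\]
Off $\Omega_n$, the same bound holds without the factor $1/n$, by (\ref{hessian}) and the boundedness of $h$. As $\PP(\Omega_n^c)\le n^{-3}$, the replacement changes (\ref{identity}) by at most $C$.
\end{proof}

We now combine this with the results of section 3.

\begin{lemma}
\label{concentration}
Uniformly in $u$ and $S$,
\[
\E\iint\Delta_n(\theta,\theta')^2Z_n(d\theta)Z_n(d\theta')\preceq n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Fix $0<\kappa<1/4$ and $0<\eta<1$. Let $N\le3\eta\ell$ be as in Lemma \ref{boundary}. There are $\lfloor n/N\rfloor$ disjoint intervals of length $N$ in $\{1,\dots,n\}$. By Lemma \ref{stein}, one of them, say $I$, satisfies
\[
\E\iint|\nabla_IU(Y)|^2dZ_ndZ_n\preceq n^{-1/2}.
\]
Write $Y=aY_Ib$ and $r_\theta=r^{a,b}_\theta$. Let $Z'(d\theta)\propto q_\theta(a*^Nb)u(d\theta)$ be the posterior with $Y_I$ left out. The block $Y_I$ is independent of $(a,b,Z')$. We denote its Gaussian law by $\tilde\gamma$, and all norms below refer to $\tilde\gamma$.

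Let $\chi(v)=e^{C(N+\|v\|_1)}$. By (\ref{crude}) and (\ref{context}), we can choose $C$ so that $\chi^{-1}\le r_\theta\le\chi$ and so that the density of $Z_n\otimes Z_n$ with respect to $Z'\otimes Z'$ lies between $\chi(Y_I)^{-1}$ and $\chi(Y_I)$. Each fixed moment of $\chi$ is at most $e^{CN}$. Define
\[
W^2=\int\chi(v)^{-1}|\nabla_IU(avb)|^2\,\tilde\gamma(dv).
\]
By independence, $\E\iint W^2dZ'dZ'\preceq n^{-1/2}$.

The ratio $f=r_\theta/r_{\theta'}$ satisfies $f\le\chi^2$ and $\nabla f=f\nabla_IU$. Let $c=\int f\,d\tilde\gamma\le e^{CN}$. We use the Gaussian Poincar\'e inequality $\|f-c\|_{3/2}\le C\|\nabla f\|_{3/2}$, whose constant does not depend on the dimension \cite{Pisier}. Together with H\"older's inequality, it gives
\[
\|r_\theta-c\,r_{\theta'}\|_1\le\|\chi\|_3\|f-c\|_{3/2}\le C\|\chi\|_3\|\chi^{5/2}\|_6\,W\le e^{CN}W.
\]
Apply Lemma \ref{hermite} to $r_\theta-c\,r_{\theta'}$ and integrate its conclusion against $\gamma$. This yields $\mathcal E\le e^{C_\kappa N}W^{1-\kappa}$. When $(a,b)$ is good, which fails with probability at most $n^{-3}$, Lemma \ref{boundary} gives
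\[
\Delta_n\preceq e^{C_\kappa N}W^{1-\kappa}+n^{-3}.
\]
By independence again, and then by Jensen's inequality,
\[
\E\iint\Delta_n^2\,dZ_ndZ_n\le\|\chi\|_1\,\E\iint\Delta_n^2\,dZ'dZ'\preceq n^{C_\kappa\eta-(1-\kappa)/2}.
\]
The left side does not depend on $\kappa$ or $\eta$. Let first $\eta\to0$ and then $\kappa\to0$.
\end{proof}

\section{Asymptotic stability of misspecified systems}

Two priors are {\it comparable} if $\Gamma^{-1}u\le u'\le\Gamma u$ for some $\Gamma<\infty$. Comparable priors have comparable posteriors, and comparable measures that are concentrated must be concentrated in the same place. This gives our main result.

\begin{theorem}
\label{main}
Let the filters be computed from System \ref{model} and let the observations come from System \ref{data}. Let $\mu,\mu'$ be any initial distributions, and suppose that $\Gamma^{-1}u\le u'\le\Gamma u$. Then, for every polynomial $P$ on $\R^p$ and every $j\ge1$,
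\begin{align}
\label{main1}
\E\,|\Psi^u_n(\mu)(P\circ h)-\Psi^{u'}_n(\mu')(P\circ h)|^2&\le\Gamma^2n^{-1/2+o(1)},\\
\label{main2}
\E\,\|\Pi^u_{n,j}(\mu)-\Pi^{u'}_{n,j}(\mu')\|_{tv}^2&\le\Gamma^2j\,n^{-1/2+o(1)}.
\end{align}
The $o(1)$ depends only on $\epsilon,R,p,\tau$ and, in (\ref{main1}), on $P$.
\end{theorem}

\begin{proof}
By (\ref{quasi}), the posteriors of $\theta$ in the two filters are bounded by $\epsilon^{-2}Z_n$ and $\Gamma^2\epsilon^{-2}Z_n$. The filters and the predictive laws are mixtures over these posteriors. By Jensen's inequality and Lemma \ref{concentration}, it suffices to compare two fixed parameters on $\Omega_n$. We must show that the squared differences are $\preceq\Delta_n^2+n^{-1}$ and $\preceq j(\Delta_n^2+n^{-1})$, respectively. By (\ref{cross}), we may start the two chains from $\mu_\theta$ and $\mu_{\theta'}$, at a cost of $C\rho^n$.

Given a past $a$, the density of the next observation is $r_\theta=r_\theta^{a,\emptyset}$. With $x=\log(r_\theta/r_{\theta'})$, the relative entropy of the two predictions is
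\[
\mathcal K(a)=\int_{\R^p}(e^{-x}-1+x)\,r_\theta\,d\gamma.
\]
By (\ref{crude}), it is always at most $C$, and the region $\{|v|^2>BL\}$ contributes at most $Cn^{-2}$. Thus (\ref{local}) gives
\begin{equation}
\label{onestep}
\mathcal K(a)\le C(\Delta_n^2+n^{-1})\qquad\text{if $(a,\emptyset)$ is good}.
\end{equation}
Under $\Pi^\theta_{n,j}$, the future observations are a bounded signal plus independent standard noise. On $\Omega_n$, each of the successive pasts is therefore good except with probability $n^{-4}$. The chain rule for relative entropy and Pinsker's inequality give
\[
\|\Pi^\theta_{n,j}(\mu_\theta)-\Pi^{\theta'}_{n,j}(\mu_{\theta'})\|_{tv}^2\le Cj(\Delta_n^2+n^{-1}),
\]
which proves (\ref{main2}). For later use, the same argument started from the empty past gives
\begin{equation}
\label{Dj}
D_j^2\le Cj(\Delta_n^2+n^{-1}).
\end{equation}

For (\ref{main1}), take $a=(Y_1,\dots,Y_{n-1})$. Since $\nabla_yG_y=hG_y$,
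\[
\Psi^\theta_n(\mu_\theta)(P\circ h)=\frac{P(\partial)r_\theta(Y_n)}{r_\theta(Y_n)}.
\]
On $\Omega_n$, we have $|Y_n|^2\le BL$ and $1/r_\theta(Y_n)\preceq1$. By (\ref{onestep}), we also have $\|r_\theta-r_{\theta'}\|_{L^1(\gamma)}\le C(\Delta_n+n^{-1/2})$. Lemma \ref{hermite}, with $d=p$ and $\kappa$ arbitrarily small, shows that the numerators for $\theta$ and $\theta'$ differ by $\preceq\Delta_n+n^{-1/2}$, and so do the denominators. The quotients are bounded by $\|P\circ h\|_\infty$, so they too differ by $\preceq\Delta_n+n^{-1/2}$.
\end{proof}

To control the whole law of $X_n$, we need the observations to distinguish the kernels. Put $\|K_\theta-K_{\theta'}\|=\sup_x\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|_{tv}$. The identifiability condition below is weaker than that of \cite{P}, which asks that $D_1(\theta,\theta')>0$.

\begin{theorem}
\label{tv}
In the setting of Theorem \ref{main}, the following hold.
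\begin{enumerate}
\item Suppose that $\Theta$ is compact, that $\theta\mapsto K_\theta$ is continuous in norm, and that distinct parameters give distinct stationary observation processes. Then
\[
\lim_{n\to\infty}\E\,\|\Psi^u_n(\mu)-\Psi^{u'}_n(\mu')\|_{tv}=0,
\]
uniformly in the signal $S$.
\item Suppose instead that $\|K_\theta-K_{\theta'}\|\le C_0D_j(\theta,\theta')$ for some fixed $j$ and $C_0$. Then
\[
\E\,\|\Psi^u_n(\mu)-\Psi^{u'}_n(\mu')\|^2_{tv}\le n^{-1/2+o(1)},
\]
where the $o(1)$ depends also on $j,C_0,\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \cite[section 4]{LO}, two filters with mixing kernels and the same initial law differ in total variation by at most $C\sum_{k\le n}\rho^{n-k}\delta_k$. Here $\delta_k$ is the step error, obtained by updating one and the same measure with each of the two kernels and the observation $Y_k$. By (\ref{crude}), $\delta_k\le Ce^{C|Y_k|}\|K_\theta-K_{\theta'}\|$. So
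\[
\|\Psi^\theta_n(\mu)-\Psi^{\theta'}_n(\mu')\|_{tv}\le C\rho^n+\Lambda_n\|K_\theta-K_{\theta'}\|,\qquad
\Lambda_n=C\sum_{k\le n}\rho^{n-k}e^{C|Y_k|}.
\]
The variables $\Lambda_n$ do not depend on the parameters, are bounded in $L^2$, and are $\preceq1$ on $\Omega_n$. Integrating over the two posteriors as before, we obtain the second statement from (\ref{Dj}) and Lemma \ref{concentration}.

For the first, the functions $D_j$ are continuous and nondecreasing in $j$, and some $D_j$ is positive at each pair of distinct parameters. By compactness, for every $\delta>0$ there are $j$ and $c>0$ such that $D_j\ge c$ whenever $\|K_\theta-K_{\theta'}\|\ge\delta$. Hence (\ref{Dj}) and Lemma \ref{concentration} give $\E\iint\|K_\theta-K_{\theta'}\|^2dZ_ndZ_n\to0$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The second statement applies, for instance, when $E$ is finite, $h$ is injective, and $\Theta$ consists of all transition matrices with entries above a fixed positive number. Distinct translates of a Gaussian density are linearly independent, so $D_2$ controls the law of $(X_1,X_2)$ and hence the matrix.

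We close with two examples. The first uses the same random walk mechanism as Berk's example \cite{Berk}.

\begin{example}[the exponent is optimal]
Let $E=\{-1,1\}$, $h(x)=x$, $\Theta=\{+,-\}$ and $K_\pm(x,x')=\frac12\pm\frac{x'}4$. Both parts of Theorem \ref{tv} apply. Let $S=0$ and $\tau=1$, and let $u\ne u'$ both have full support. The log-likelihood ratio and the two component filters are
\[
U_n=\sum_{k\le n}\log\frac{2+\tanh Y_k}{2-\tanh Y_k},\qquad
\Psi_n^\pm(\mu)(h)=\frac{2\tanh Y_n\pm1}{2\pm\tanh Y_n}.
\]
On the event $\{|U_{n-1}|\le1,\ |Y_n|\le1\}$, the two adaptive estimates of $h(X_n)$ differ by at least a positive constant. The process $U_n$ is a symmetric random walk whose steps are bounded and have a density. By the local limit theorem, the event has probability at least $cn^{-1/2}$. So the exponent in (\ref{intro}) cannot be improved.

By recurrence, the event also occurs infinitely often almost surely, so almost sure stability fails. Finally, if $\tau=0$, then $U_n=0$ for all $n$ and the prior is never forgotten.
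\end{example}

\begin{example}[the mixing constant must be common]
Let $E$ consist of the nonnegative integers, where $h=0$, and two further points $+$ and $-$, where $h=\pm1$. Let $\mu=\delta_0$, $S=0$ and $\tau=1$. The parameters are the pairs $(i,\pm)$ with $i\ge1$. With probability $1-\delta_i$, the kernel $K_{i,\pm}$ sends each integer $k<n_i-1$ to $k+1$ and every other state to $\pm$. With probability $\delta_i$, it picks a uniform point of $\{1,\dots,n_i-1,\pm\}$. Each kernel is mixing, with its own constant.

Each observation law is singular with respect to that of pure noise, so its likelihood tends to zero almost surely. We can therefore choose $n_i>n_{i-1}$ inductively, starting from $n_1=2$, so that at time $n_i$ the likelihoods of all $(k,\pm)$ with $k<i$ sum to at most $4^{-i}$, with probability at least $1-2^{-i}$. We then choose $0<\delta_i\le2^{-i}/n_i$ so that the stationary means of $h$ are all distinct. The identifiability condition of \cite{P} is then satisfied.

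Take the priors $u_t(i,\pm)=2^{-i-1}(1\pm t)$, for $t=0$ and $t=1/2$. For $k\ge i$, setting $\delta_k=0$ changes the law of the first $n_i$ steps by at most $2^{1-k}$. Multiplying the numerator and denominator of Bayes' formula by $2^i$, we find that
\[
\Psi^{u_t}_{n_i}(\mu)(h)-\frac{\sinh Y_{n_i}+t\cosh Y_{n_i}}{\cosh Y_{n_i}+t\sinh Y_{n_i}+\sqrt e}\longrightarrow0
\]
in probability. The fraction depends on $t$, and $Y_{n_i}$ is standard Gaussian. So the two filters do not merge, even in probability.
\end{example}

We do not know whether the factor $n^{o(1)}$ in Theorem \ref{main} can be removed.

\end{document}
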